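# Rich Classes That Can Be Learned Efficiently Are Shallow

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth separation theorems exhibit functions that small deep networks compute and small two-layer networks cannot approximate. Malach, Yehudai, Shalev-Shwartz and Shamir (2021) conjectured that no sufficiently rich class of such functions can be learned from statistical queries (SQ). Earlier results in this direction produce a shallow network that is only slightly better than the trivial predictor. We prove the conjecture for approximation under the uniform distribution, with noiseless labels and arbitrarily small constant error. Every SQ-learnable class that is closed under permutations (on the cube) or rotations (on the sphere) is approximated by polynomial-size two-layer ReLU networks with a fixed hidden layer. It suffices that the learner succeeds on distributions of density at most $1+\eta$. For classes on the sphere that are also closed under adding irrelevant coordinates, we extend the conclusion to *all* polynomial-time PAC learners, assuming that sparse Learning With Errors is hard. The extension rests on a dimension-free dichotomy: a function is either close to a polynomial of constant degree, or it contains a long sawtooth on some line. We also show that three natural strengthenings of these results are false.

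## 1 Introduction

The standard theoretical argument for depth is that some functions are cheap for deep networks and very expensive for shallow ones (Eldan and Shamir, 2016; Telgarsky, 2016; Daniely, 2017). This argument explains the success of deep learning only if such functions can also be learned.

Malach et al. (2021) gave evidence that often they cannot. In constant dimension, they showed that gradient descent makes no progress unless a three-layer network *weakly* approximates the target, that is, has an inverse-polynomial advantage over the zero predictor. They also showed that weak SQ learning is equivalent to weak approximation by some kernel class. They then conjectured that a sufficiently rich class which two-layer networks cannot approximate is not SQ-learnable. Some richness is needed, since a class with one member is trivial to learn.

Weak approximation leaves the main question open. It allows a shallow network to reach 51% accuracy on a problem where a deep learner reaches 99%. Boosting does not close this gap, because the kernel of Malach et al. is built from the target functions themselves, which may be deep.

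In this work we close the gap for classes that have no preferred coordinate system. Our contributions are the following.

1. **Polynomial-time algorithms.** A function on the sphere that is far from all low-degree polynomials contains a long sawtooth, in the spirit of Telgarsky's function. Assuming sparse LWE, it follows that every rich class that is PAC learnable in polynomial time is approximated, to any constant accuracy, by two-layer networks of polynomial size.
2. **SQ algorithms.** For SQ learners we prove the same conclusion unconditionally, on both the cube and the sphere. The learner only has to handle distributions close to uniform, and the two-layer network nearly matches its loss, whatever that loss is. This gives an exact characterization of such learnability by kernel approximation.
3. **Gradient descent.** Suppose noisy gradient descent on a fully connected network of any depth learns a *single* target under all slight shifts of the uniform distribution. Then a two-layer network with a fixed hidden layer does almost as well.
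4. **Limits.** The approximation cannot be required under every distribution. The learner cannot be restricted to the exactly uniform distribution. On the cube, the SQ restriction cannot be removed.

The conjecture was stated informally, so these results also settle which of its natural readings are true. Throughout, accuracy is a constant, and the degree of the polynomial size bound grows quickly as the accuracy improves.

### 1.1 Related Works

**Weak learning and shallow networks.** Malach and Shalev-Shwartz (2019) proposed that gradient methods succeed only when shallow networks approximate the target. The closest result is by Abbe and Boix-Adserà (2022), who showed that for *weak* learning by noisy gradient descent on the uniform cube and sphere, depth two is as good as any depth. We use their approach through equivariance and Schur orthogonality, and prove a counterpart for strong learning. Karchmer and Malach (2025) derive random feature representations for most targets of a distribution-free learner. Their features depend on the class and need not be shallow.

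**SQ results.** Polynomial approximation characterizes *agnostic* SQ learning under uniform and Gaussian inputs (Dachman-Soled et al., 2015; Diakonikolas et al., 2021). Diakonikolas et al. (2025) characterize the learning of multi-index models with label noise through conditional moments. We borrow the ideas of matching moments by duality and of doing so conditionally. Those lower bounds allow the labels to be corrupted, whereas ours keep every label correct and apply to arbitrary targets. The passage from noise stability to low degree is standard (Klivans et al., 2004). Stability was known for specific learnable classes, such as polynomial threshold functions (Kane, 2011). Here it is deduced from learnability.

**Separation results.** Safran and Lee (2022) and Ren et al. (2026) give learnable depth separations under specially chosen or exactly uniform input distributions. Patel (2026) and Barzilai (2026) separate distribution-free learning from fixed features. Their lower bounds concern features that must work on the whole domain or under every distribution, so they do not conflict with our results.

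**Cryptographic hardness.** Periodic functions of a hidden direction are a known source of lattice-based hardness (Bruna et al., 2021; Song et al., 2021; Gupte et al., 2022; Tiegel, 2024). Daniely and Vardi (2021) obtain hardness from gadgets of arbitrarily large constant size. Our reduction is in this tradition. The new point is that *every* rich class which is not shallow contains the required gadgets.

## 2 Definitions and Notations

### 2.1 Preliminaries

We consider two input spaces, each with a group of symmetries:

- The **cube** $\mathcal X_n=\{\pm1\}^n$, where $G_n$ is the group of coordinate permutations.
- The **sphere** $\mathcal X_n=\mathbb S^{n-1}$, where $G_n=O(n)$.

We write $\mathcal D_n$ for the uniform distribution. Inner products and norms of functions refer to $\mathcal D_n$, and $\|\cdot\|$ is the $L^2$ norm. A function on the sphere is extended to $\mathbb R^n$ by $f(\mathbf x)=f(\mathbf x/\|\mathbf x\|)$ and $f(0)=1$. Let $\sigma(t)=\max\{t,0\}$, and let $\operatorname{clip}$ be the projection onto $[-1,1]$.

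A target class is a sequence $\mathcal F=\{\mathcal F_n\}$ of sets of measurable functions $f:\mathcal X_n\to\{\pm1\}$. We use the hinge loss
$$L_{f(\mathcal D)}(h)=\mathbb E_{\mathbf x\sim\mathcal D}\max\{0,1-f(\mathbf x)h(\mathbf x)\}.$$
It bounds the classification error of $\operatorname{sign}h$, and it does not increase when $h$ is clipped.

A **two-layer network of size $S$** is a function $b_0+\sum_{i\le S}u_i\sigma(\langle\mathbf w_i,\mathbf x\rangle+b_i)$ whose scalar parameters are at most $S$ in absolute value. A **polynomial-size kernel class** consists of the functions $\langle\Psi_n(\mathbf x),\mathbf w\rangle$ with $\|\mathbf w\|\le\operatorname{poly}(n)$, for a fixed map $\Psi_n:\mathcal X_n\to[-1,1]^{\operatorname{poly}(n)}$.

An **SQ algorithm of complexity $Q$** (Kearns, 1998) makes at most $Q$ adaptive queries $q:\mathcal X_n\times\{\pm1\}\to[-1,1]$. Each is answered by $\mathbb E\,q(\mathbf x,f(\mathbf x))$ up to an adversarial error of $1/Q$. The algorithm may be randomized, and its running time is unrestricted. It is not told the input distribution.

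### 2.2 Rich Classes and Shallow Classes

**Definition 1.** $\mathcal F$ is **symmetric** if $f\circ\pi\in\mathcal F_n$ for all $f\in\mathcal F_n$ and $\pi\in G_n$. A class on the sphere is **rich** if, for all $f\in\mathcal F_n$, $N\ge n$ and $U\in\mathbb R^{n\times N}$ with orthonormal rows, the function $\mathbf x\mapsto f(U\mathbf x)$ belongs to $\mathcal F_N$.

Thus a rich class is a symmetric class that allows irrelevant coordinates. Every sequence of targets on the sphere generates one.

**Definition 2.** $\mathcal F$ is **shallow** if for every $\epsilon>0$ there is a polynomial $S$ such that, for all large $n$, every $f\in\mathcal F_n$ has a two-layer network $h$ of size $S(n)$ with $L_{f(\mathcal D_n)}(h)\le\epsilon$. It is **shallow with fixed features** if the hidden layer can be chosen to depend only on $n$ and $\epsilon$.

**Definition 3.** An **$\eta$-shift** is a distribution whose density with respect to $\mathcal D_n$ is at most $1+\eta$.

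An $\eta$-shift is obtained by discarding at most an $\eta$ fraction of the inputs. The labels are never changed.

## 3 Polynomial-Time Algorithms Learn Only Shallow Rich Classes

In this section the input space is the sphere. We assume that the targets are continuous almost everywhere, as is the sign of any ReLU network or polynomial. We first identify a pattern that is present whenever shallow approximation fails.

**Definition 4.** A function $f$ **contains an $\ell$-sawtooth** if there are orthonormal vectors $\mathbf u,\mathbf v$ and numbers $\lambda,\beta>0$ and $t_{-1}<t_{1}<t_{-1}+\lambda$ such that
$$f\big(\mathbf u+(t_y+\lambda(j+e))\mathbf v\big)=y$$
for all $y\in\{\pm1\}$, $j\in\{0,\dots,\ell-1\}$ and $|e|\le\beta$.

In words, along some line the function is negative near one arithmetic progression and positive near an interleaved one.

**Theorem 5.** For every $\ell\ge3$ and $\epsilon>0$ there is $K$ such that the following holds in every dimension $n\ge 2$. If $f:\mathbb S^{n-1}\to\{\pm1\}$ is continuous almost everywhere and contains no $\ell$-sawtooth, then there is a polynomial $p$ of degree at most $K$ with $\|p\|\le1$ and $\|f-p\|\le\epsilon$.

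The proof is in Appendix B. The idea is that a function far from low-degree polynomials is sensitive to noise. It therefore changes sign on a constant fraction of the steps of a fine grid on a random line. Szemerédi's theorem then finds a long progression of upward sign changes.

A sawtooth can read a number modulo one, provided that the number lies in a bounded range. This is enough to break sparse versions of Learning With Errors.

**Assumption 6 (sparse LWE).** For every $c$ there are an integer $k$ and, for each $N$, distributions of a secret $\mathbf s\in[0,1]^N$, a vector $\mathbf a\in[0,1]^N$ and an error $e$, with the following properties.

1. Either $\mathbf s$ or $\mathbf a$ always has at most $k$ nonzero entries.
2. $|e|\le\beta_N$, where $\beta_N\to0$.
3. No algorithm of running time $N^c$ distinguishes the following two sources with advantage $1/2$ for all large $N$. The *planted* source draws $\mathbf s$ once and returns independent samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e\bmod1)$. The *null* source returns independent samples $(\mathbf a,b)$, with $b$ uniform in $[0,1)$ and independent of $\mathbf a$.

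A concrete candidate takes $\mathbf s$ uniform among $0/1$ vectors of weight $k$, $\mathbf a$ uniform, and $e$ uniform in $[-1/\log N,1/\log N]$. It is the continuous analogue of sparse parity with noise, and the attacks we know of take time $N^{\Omega(k)}$. Sparse secrets are studied by Gupte et al. (2022), and sparse coefficient vectors by Jain et al. (2024) and Bangachev et al. (2025). For growing $k$ there are reductions from ordinary LWE to such problems. We need constant $k$, for which we know of no such reduction.

We call $\mathcal F$ **weakly PAC learnable** if there are a constant $c$ and an algorithm with the following guarantee. For every $f\in\mathcal F_n$ and every input distribution, it runs in time $n^c$ on noiseless examples. With probability at least $2/3$ it outputs a classifier, computable in time $n^c$, whose error is at most $1/2-n^{-c}$.

**Theorem 7.** Under Assumption 6, every rich class of almost everywhere continuous functions that is weakly PAC learnable is shallow with fixed features.

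The proof, in Appendix B, turns LWE samples into correctly labeled examples for a rotated copy of any function with a $(k+3)$-sawtooth. A learnable class therefore contains no such function, and Theorem 5 applies to all of its members.

**Remark 8.**

1. Some complexity assumption is unavoidable, since efficient empirical risk minimization would make all polynomial-size networks learnable.
2. The learner is arbitrary. In particular, the theorem covers SGD with batch size one, which Malach et al. (2021) single out as beyond their analysis.
3. The conclusion is about *strong* approximation, although the hypothesis is only *weak* learnability.

## 4 Statistical-Query Algorithms Learn Only Shallow Symmetric Classes

For SQ algorithms we need no complexity assumption, no continuity and no irrelevant coordinates. The learner also has to succeed on far fewer distributions. The results of this section hold on both the cube and the sphere.

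**Theorem 9.** For every integer $c\ge1$ and $\eta\in(0,1/2]$ there is $K\le\exp(2^{O(c)}/\eta^6)$ such that the following holds for all large $n$. Let $f:\mathcal X_n\to\{\pm1\}$. Suppose that an SQ algorithm of complexity $n^c$ has expected loss at most $\epsilon$ on $(f\circ\pi)(\mathcal D')$, for every $\pi\in G_n$ and every $\eta$-shift $\mathcal D'$. Then there is a two-layer network $h$ of size $n^{O(K)}$ with
$$L_{f(\mathcal D_n)}(h)\le\epsilon+7\eta.$$
The hidden layer of $h$ depends only on $n$, $c$ and $\eta$.

The full proof is in Appendix C. The difficulty is that low-degree moments of $f$ may reveal $\pi$, after which the learner knows all of $f$, however deep it is.

We overcome this by hiding only part of $\pi$. An energy increment argument, as in regularity lemmas, finds a block of $\Omega(n)$ coordinates on which $f$ has almost no nonconstant low-degree component once the other coordinates are fixed. Discarding a few inputs removes this component exactly, from the positive and the negative examples separately. The learner then cannot tell how the block was permuted or rotated, so it can use only the average of $f$ over the symmetries of the block. This average is close to a low-degree function, which a two-layer network approximates.

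The conjecture follows by letting $\epsilon$ and $\eta$ be small.

**Corollary 10.** A symmetric class that is not shallow cannot be learned in the distribution-free SQ model with polynomial complexity.

We also obtain a strong-learning analogue of the kernel characterization of Malach et al. (2021).

**Theorem 11.** For a symmetric class $\mathcal F$ the following are equivalent.

1. For every $\epsilon>0$ there are $\eta>0$ and SQ algorithms of polynomial complexity that, for all large $n$, learn $\mathcal F_n$ with expected loss at most $\epsilon$ under all $\eta$-shifts.
2. For every $\epsilon>0$ there is a polynomial-size kernel class that, for all large $n$, approximates every $f\in\mathcal F_n$ with loss at most $\epsilon$ under $\mathcal D_n$.
3. $\mathcal F$ is shallow with fixed features.

For gradient descent the initialization supplies the symmetry, so we can treat a single target. Consider any network $g_\theta(\mathbf x)=\Phi(W\mathbf x,\theta')$ with $P$ parameters $\theta=(W,\theta')$. The entries of $W$ are initialized i.i.d. and independently of $\theta'$. On the sphere we require them to be centered Gaussians. *Noisy gradient descent* performs $T$ updates
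$$\theta_{t+1}=\theta_t-\alpha_t\big(\mathbb E_{\mathbf x\sim\mathcal D'}[\Gamma(\theta_t,\mathbf x,f(\mathbf x))]+\xi_t\big),\qquad\xi_t\sim\mathcal N(0,\nu^2I).$$
Here $\Gamma$ is the backpropagated gradient of the training loss, projected onto the ball of radius $\kappa$. The step sizes $\alpha_t$ are arbitrary.

**Corollary 12.** Fix $c\ge1$ and $\eta\in(0,1/2]$, let $n$ be large, and let $P,T,\kappa,1/\nu\le n^c$. Suppose that noisy gradient descent reaches expected hinge loss at most $\epsilon$ on a target $f$ under every $\eta$-shift. Then a two-layer network of polynomial size, whose hidden layer does not depend on $f$, has loss at most $\epsilon+8\eta$ on $f(\mathcal D_n)$.

## 5 Learnable Classes That Shallow Networks Cannot Approximate

We now give three symmetric classes on the cube, each of which rules out a stronger theorem. The proofs are short applications of known discrepancy bounds and appear in Appendix D.

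### Decision lists

A distribution-free learner does not imply distribution-free approximation, even in the weak sense. So the conjecture is false if inapproximability is measured under an arbitrary distribution.

**Theorem 13.** The class of $2$-decision lists is symmetric and SQ-learnable in the distribution-free model. It has a member $f$ and a distribution $\mathcal D$ for which every two-layer network $h$ of size $S$ satisfies $L_{f(\mathcal D)}(h)\ge1-O(nS^3)\,2^{-\Omega(n^{1/3})}$.

### Quadratic polynomials modulo two

Theorem 7 has no analogue on the cube.

**Theorem 14.** The class of quadratic polynomials over $\mathbb F_2$ is symmetric, closed under adding irrelevant coordinates, and PAC learnable in polynomial time. It is not shallow.

### Targets that reveal their coordinates

The shifts in Theorem 9 cannot be omitted.

**Theorem 15.** There is a symmetric class that is exactly learnable under $\mathcal D_n$ with SQ complexity $n^2$, for large $n$, and on which every two-layer network of polynomial size has loss at least $1-o(1)$.

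## 6 Discussion and Future Work

For classes without preferred coordinates, a superpolynomial lower bound for two-layer approximation, at constant accuracy under uniform inputs, is automatically a hardness result for learning. Under such inputs, SQ algorithms and noisy gradient descent can gain superpolynomially from depth only through vanishing error, through prior knowledge that breaks the symmetry, or through sensitivity to small changes in the input distribution.

Several questions remain. Our bounds on the degree $K$ are large, especially the one that comes from Szemerédi's theorem, and we do not know the true dependence. It would be good to base Theorem 7 on ordinary LWE, and to prove it for learners that handle only $\eta$-shifts. Finally, the class in Theorem 15 is not closed under fixing or identifying variables. We do not know whether such closure makes learnability under the exactly uniform distribution sufficient.

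## A From Polynomials to Two-Layer Networks

The orbits of $G_n$ are the whole sphere, or the $n+1$ slices of the cube on which $\sum_i x_i$ is constant. Let $\mathcal P_K$ be the set of functions whose restriction to each orbit is a polynomial of degree at most $K$, with $L^2$ norm at most one under the uniform measure on that orbit.

**Lemma 16.** Fix $K\ge1$ and $\eta>0$. For all large $n$ there is one hidden layer such that every $p\in\mathcal P_K$ is within $L^2$ distance $\eta$ of a network of size $n^{O(K)}$ with this hidden layer.

*Proof.* Fix an orbit $O$. The polynomials of degree at most $K$ on $O$ form a space of dimension $d\le(n+1)^K$. Let $Z$ be its reproducing kernel. By invariance, $Z(\mathbf x,\mathbf z)$ depends only on $\langle\mathbf x,\mathbf z\rangle$, and $Z(\mathbf z,\mathbf z)=d$. Hence $|Z|\le d$, and $|p|\le\sqrt d$ on $O$.

Draw $\mathbf z_1,\dots,\mathbf z_M$ uniformly from $O$, with $M=\lceil4d^2/\eta^2\rceil$. The operator
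$$p\mapsto\frac1M\sum_ip(\mathbf z_i)Z(\cdot,\mathbf z_i)$$
is an average of independent operators whose mean is the identity and whose Frobenius norm is $d$. So for some choice of the points it is within $d/\sqrt M\le\eta/2$ of the identity. It remains to approximate each function $\mathbf 1_O(\mathbf x)Z(\mathbf x,\mathbf z_i)$ uniformly within $\eta/(2\sqrt d)$.

On the sphere, this function is a polynomial of degree at most $K$ in $\langle\mathbf x,\mathbf z_i\rangle$. By Markov's polynomial inequality it is $K^2d$-Lipschitz on $[-1,1]$. Linear interpolation at $O(K^2d^{3/2}/\eta)$ nodes suffices.

On the cube, it is a function of the integer $\langle\mathbf x,\mathbf z_i\rangle+(2n+1)\sum_jx_j$, since this integer determines both summands. It is therefore computed exactly by $O(n^2)$ ReLUs with coefficients $O(d)$.

Summing over the points and the orbits gives the network. ∎

## B Proofs from Section 3

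### B.1 Proof of Theorem 5

Let $\delta=\epsilon^2/10$. By the theorem of Szemerédi (1975), there is $M\ge1/\delta$ such that every subset of $\{0,\dots,M-1\}$ with at least $\delta M$ elements contains an $\ell$-term arithmetic progression. Set $K=8M^2$.

Let $\mathbf g,\mathbf g'$ be independent standard Gaussian vectors, and put $\mathbf x_i=\mathbf g+(i/M)\mathbf g'$ for $0\le i\le M$. Almost surely the line through these points misses the origin, and $f$ is constant in a neighborhood of each $\mathbf x_i$. Consider
$$I=\{i<M: f(\mathbf x_i)=-1,\ f(\mathbf x_{i+1})=1\}.$$
Suppose that $I$ contains an $\ell$-term progression. Its difference is at least two, since $I$ has no consecutive elements. Rescale the line to be at distance one from the origin, which does not change $f$. Let $\mathbf u$ be its closest point to the origin and $\mathbf v=\mathbf g'/\|\mathbf g'\|$. The progression and its shift by one index then form an $\ell$-sawtooth, a contradiction.

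Hence $|I|<\delta M$ almost surely. The sequence $f(\mathbf x_i)$ then has at most $2|I|+1\le3\delta M$ sign changes, so for some fixed $i$,
$$\Pr[f(\mathbf x_i)\ne f(\mathbf x_{i+1})]\le3\delta.$$
After deterministic rescaling, $\mathbf x_i$ and $\mathbf x_{i+1}$ are standard Gaussian vectors with correlation $\cos\alpha$, where
$$\alpha=\arctan\tfrac{i+1}M-\arctan\tfrac iM\in\big[\tfrac1{2M},\tfrac1M\big].$$
Let $W_j$ be the squared Gaussian norm of the degree-$j$ Hermite component of $f$. Then
$$\sum_j(1-\cos^j\alpha)W_j=1-\mathbb E f(\mathbf x_i)f(\mathbf x_{i+1})\le6\delta.$$
For $j>K$ we have $\cos^j\alpha\le e^{-j\alpha^2/2}\le1/e$. Therefore $\sum_{j>K}W_j\le10\delta=\epsilon^2$.

Let $q$ be the Hermite expansion of $f$ truncated at degree $K$. On the sphere define $p(\mathbf x)=\mathbb E\,q(\|\mathbf g\|\mathbf x)$, a polynomial of degree at most $K$. The norm and direction of a Gaussian vector are independent, and $f$ depends only on the direction. So Jensen's inequality gives $\|p\|\le1$ and $\|f-p\|\le\epsilon$. ∎

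### B.2 Proof of Theorem 7

Let $c\ge1$ be the exponent of the learner. Below we build a distinguisher with running time $N^{c'}$ for large $N$, where $c'$ depends only on $c$. Take $k$ and the distributions given by Assumption 6 for $c'$.

We claim that no member of $\mathcal F$ contains a $(k+3)$-sawtooth. Given the claim, Theorem 5 and Lemma 16 approximate every member within $2\epsilon$ in $L^2$, using a fixed hidden layer of polynomial size. This proves the theorem, because $L_{f(\mathcal D_n)}(h)\le\|f-h\|$.

Suppose that some $f\in\mathcal F_n$ contains such a sawtooth. From now on $f$ and $n$ are fixed while $N\to\infty$. By decreasing $\beta$, we may assume that $\beta<1/2$ and that $\lambda,t_{-1},t_1$ are rational. Put $\phi_y=(t_y-t_{-1})/\lambda\in[0,1)$, $R=N+1$ and $N'=N+n+1$.

Given a sample $(\mathbf a,b)$, draw a uniform label $y\in\{\pm1\}$ and let $r\in[0,1)$ be the fractional part of $b-\phi_y$. Form the vector
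$$\mathbf x=\Big(1,\ R\lambda\mathbf a,\ R\big(t_{-1}+\lambda(2-r)\big),\ 0,\dots,0\Big)\in\mathbb R^{N'},$$
which ends with $n-1$ zeros. Output the example $(\mathbf x/\|\mathbf x\|,y)$.

*Null source.* Here $r$ is uniform and independent of $(\mathbf a,y)$. So $y$ is independent of $\mathbf x$, and every classifier has error $1/2$.

*Planted source.* Since $\|\mathbf s\|^2\le N$, we can define the unit vector
$$\mathbf w=\tfrac1R\Big(0,\ \mathbf s,\ 1,\ \sqrt{R^2-\|\mathbf s\|^2-1},\ 0,\dots,0\Big).$$
The vectors $\mathbf e_1$, $\mathbf w$ and the last $n-2$ standard basis vectors are orthonormal. Let $U$ map them to an orthonormal basis of $\mathbb R^n$ that starts with $\mathbf u,\mathbf v$, and let $U$ vanish on their orthogonal complement. By richness $f\circ U\in\mathcal F_{N'}$, and
$$U\mathbf x=\mathbf u+\big(t_{-1}+\lambda(\langle\mathbf a,\mathbf s\rangle-r+2)\big)\mathbf v.$$
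Since $r\equiv\langle\mathbf a,\mathbf s\rangle+e-\phi_y\pmod1$, the number
$$j=\langle\mathbf a,\mathbf s\rangle-r+2+e-\phi_y$$
is an integer. Sparsity gives $0\le\langle\mathbf a,\mathbf s\rangle\le k$, and $|e|\le\beta$ for large $N$. Hence $0\le j\le k+2$. It follows that
$$f(U\mathbf x)=f\big(\mathbf u+(t_y+\lambda(j-e))\mathbf v\big)=y.$$
So, given $\mathbf s$, the examples are i.i.d. and correctly labeled by a member of $\mathcal F_{N'}$.

The distinguisher runs the learner, enforcing its time bounds, and tests the output on $(N')^{3c}$ fresh examples. It accepts if the empirical error is at most $\frac12-\frac12(N')^{-c}$. By Hoeffding's inequality, it accepts the planted source with probability at least $2/3-o(1)$ and the null source with probability $o(1)$. This contradicts Assumption 6.

Finite precision suffices for the reduction. Let $D$ be the denominator of $\phi_1$, and first round $\mathbf a$ and $b$ down to multiples of $1/(DN^2)$. This adds $o(1)$ to the error in the planted case and keeps $r$ independent of $(\mathbf a,y)$ in the null case. ∎

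## C Proofs from Section 4

### C.1 Harmonic Analysis on a Block

A **block** $A$ of size $m$ is a set of $m$ coordinates in the case of the cube, and an $m$-dimensional subspace in the case of the sphere. Let $G_A\le G_n$ be the subgroup that fixes the complementary coordinates, or fixes $A^\perp$ pointwise. Let $\Pi_A$ be the operator of averaging over $G_A$. It is the orthogonal projection onto the $G_A$-invariant functions.

Up to a null set, every orbit of $G_A$ is a slice of $\{\pm1\}^m$ or a sphere in $\mathbb R^m$. We use two standard facts about these orbits.

**Harmonic decomposition** (Diaconis, 1988; Stein and Weiss, 1971). On an orbit, consider the polynomials of degree at most $j$ that are orthogonal to all polynomials of smaller degree. This space is either zero or a copy of an absolutely irreducible representation $R_j$ of $G_A$. The $R_j$ are pairwise non-isomorphic and do not depend on the orbit. Their dimensions are
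$$d_m(j)=\binom mj-\binom m{j-1}=\binom mj\frac{m-2j+1}{m-j+1}\qquad(\text{cube},\ j\le m/2),$$
$$d_m(j)=\binom{m+j-1}j-\binom{m+j-3}{j-2}\ge\binom{m+j-2}j\qquad(\text{sphere}).$$
Accordingly $L^2(\mathcal D_n)=\bigoplus_jV_j^A$, where $V_j^A$ consists of the functions that lie in the $j$-th space on almost every orbit. We write $u_j^A$ for the components of $u$, and we drop the superscript when $A$ has size $n$.

**Hypercontractivity** (Beckner, 1992; Lee and Yau, 1998; see also Filmus et al., 2016). Call an orbit *balanced* if it is a sphere, or a slice with between $m/4$ and $3m/4$ positive coordinates. There is an absolute constant $C_0\ge 1$ such that, on a balanced orbit, every polynomial $p$ of degree at most $k$ satisfies $(\mathbb Ep^4)^{1/2}\le C_0^k\,\mathbb Ep^2$.

**Lemma 17.** Let $B$ be a uniformly random sub-block of $A$ of size $b\ge2$. There are numbers $a_{m,b}(j)\in[0,1]$ such that, for all $u$,
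$$\mathbb E_B\|\Pi_Bu\|^2=\sum_ja_{m,b}(j)\|u^A_j\|^2.$$
They satisfy:

1. $a_{m,b}(j)\ge1-jb/m$ for $j\le b$.
2. $a_{m,b}(j)\le2e^{-bJ/(4m)}$ for $j\ge J$, provided that $J\le m$ and $b\ge12\ln m$.

*Proof.* The operator $\mathbb E_B\Pi_B$ averages over a conjugation-invariant measure on $G_A$. By Schur's lemma it acts on $V_j^A$ as a scalar $a_{m,b}(j)$. Taking traces shows that this scalar is the dimension of the $G_B$-fixed subspace of $R_j$, divided by $d_m(j)$.

*Cube.* The permutation representation on $j$-subsets of $A$ is $R_0\oplus\dots\oplus R_j$, and $G_B$ has $\sum_{i=0}^b\binom{m-b}{j-i}$ orbits on these subsets. So the fixed subspace of $R_j$ has dimension $\binom{m-b}j-\binom{m-b}{j-b-1}$.

For $j\le b$ the second term vanishes, and $a_{m,b}(j)\ge\binom{m-b}j/\binom mj\ge1-jb/m$. In general,
$$a_{m,b}(j)\le e^{-bj/m}\,\frac{m-j+1}{m-2j+1}.$$
This is at most $2e^{-bj/m}$ for $j\le m/3$, and at most $me^{-b/3}\le e^{-b/4}$ for larger $j$.

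*Sphere.* The $G_B$-invariant polynomials on $A$ are freely generated by $m-b$ linear forms and one quadratic form. The homogeneous polynomials of degree $j$ are the direct sum of $R_j$ and a copy of those of degree $j-2$. So the fixed dimensions have generating function $(1-t)^{-(m-b)}$, and they equal $\frac1{j!}\prod_{i<j}(m-b+i)$. The bounds on $d_m(j)$ give
$$\prod_{i<j}\Big(1-\frac b{m+i}\Big)\le a_{m,b}(j)\le\prod_{i<j}\Big(1-\frac{b-1}{m-1+i}\Big).$$
The left side is at least $1-jb/m$. Each of the first $J$ factors on the right is at most $e^{-b/(4m)}$. ∎

**Lemma 18.** Let $k\ge1$ and $u\in\bigoplus_{j>k}V_j^A$. For every $q\in L^2$ and uniformly random $\pi\in G_A$,
$$\mathbb E_\pi\langle u\circ\pi,q\rangle^2\le m\binom m{k+1}^{-1}\|u\|^2\|q\|^2.$$

*Proof.* Write $V_j^A$ as the tensor product of $R_j$ with a multiplicity space. Then $\langle u_j^A\circ\pi,q_j^A\rangle=\operatorname{tr}(R_j(\pi)C_j)$ for a matrix $C_j$ with $\|C_j\|_F\le\|u_j^A\|\|q_j^A\|$. By Schur orthogonality, the expectation equals $\sum_{j>k}\|C_j\|_F^2/d_m(j)$. The dimension formulas give $d_m(j)\ge\binom m{k+1}/m$ for every $j>k$ that occurs. ∎

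### C.2 Proof of Theorem 9

Define the constants
$$k=3c+1,\qquad\Lambda=C_0^k,\qquad\delta=\eta/8,\qquad\gamma=\frac{\delta^{5/2}}{3\Lambda},\qquad H=\Big\lceil\frac6{\delta\gamma^2}\Big\rceil,$$
$$J=\big\lceil8(4k)^H\ln(6/\eta^4)\big\rceil,\qquad K=\lceil12J/\eta^4\rceil.$$
Then $K\le\exp(2^{O(c)}/\eta^6)$. We take $n$ large in terms of $c$ and $\eta$, and the asymptotic notation below hides factors that depend on them. For a block $A$, put $f^A_{\mathrm{low}}=\sum_{j=1}^{2k}f_j^A$.

The first step is to choose the block.

**Lemma 19.** There is a block $A$ of size $m=\Omega(n)$ such that, with $\psi=\Pi_Af$,
$$\|f^A_{\mathrm{low}}\|^2\le\delta\gamma^2\qquad\text{and}\qquad\sum_{j>J}\|\psi_j\|^2\le\eta^4.$$

*Proof.* For $0\le i\le H$, let $m_i=\lfloor n/(4k)^i\rfloor$. Let $e_i=\mathbb E\|\Pi_Af\|^2\in[0,1]$, where $A$ is a uniform block of size $m_i$. A uniform sub-block of a uniform block is uniform, and $m_{i+1}\le m_i/(4k)$. So Lemma 17(1) gives
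$$e_{i+1}-e_i=\mathbb E_A\sum_{j\ge1}a_{m_i,m_{i+1}}(j)\|f_j^A\|^2\ge\tfrac12\,\mathbb E_A\|f^A_{\mathrm{low}}\|^2.$$
The increments sum to at most one. Hence for some $i<H$ we have $\mathbb E_A\|f^A_{\mathrm{low}}\|^2\le2/H\le\delta\gamma^2/3$.

Each $V_j$ is $G_n$-invariant, so $\psi_j=\Pi_Af_j$. For the same $i$, Lemma 17(2) gives
$$\mathbb E_A\sum_{j>J}\|\psi_j\|^2=\sum_{j>J}a_{n,m_i}(j)\|f_j\|^2\le2e^{-J/(8(4k)^H)}\le\eta^4/3.$$
By Markov's inequality, both conclusions hold together with probability at least $1/3$. ∎

Fix this block $A$ and the function $\psi$. We next discard inputs so that the low-degree components vanish exactly.

**Lemma 20.** There is a probability density $\rho\le1+\eta$ such that, for both $y\in\{\pm1\}$, the function $\rho\,\mathbf 1_{f=y}$ is orthogonal to $V_1^A,\dots,V_k^A$.

*Proof.* Call an orbit $O$ of $G_A$ *good* if it is balanced and $\mathbb E_O(f^A_{\mathrm{low}})^2\le\gamma^2$. By Lemma 19 and the inequalities of Markov and Hoeffding, the other orbits have total mass at most $2\delta$. Let $E_y$ be the union of the sets $O\cap\{f=y\}$, over the good orbits in which this set has relative measure at least $\delta$. Then $\mathcal D_n(E_1\cup E_{-1})\ge1-3\delta$.

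Fix $y$ and write $E=E_y$. Consider an orbit $O$ that meets $E$, and let $\alpha\ge\delta$ be the relative measure of $E$ in it. On $O$ we have $\mathbf 1_E=(1+yf)/2$. So every polynomial $q$ of degree at most $2k$ satisfies
$$|\mathbb E_O[q\mathbf 1_E]-\alpha\mathbb E_Oq|=\tfrac12|\mathbb E_O[qf^A_{\mathrm{low}}]|\le\gamma(\mathbb E_Oq^2)^{1/2}.\tag{1}$$
Let $p$ have degree at most $k$ and $\mathbb E_Op^2=1$. Applying (1) to $p^2$ and using hypercontractivity,
$$\mathbb E_O[p^2\mathbf 1_E]\ge\delta-\gamma\Lambda\ge\delta/2.$$
By Hölder's inequality, $\mathbb E_O[p^2\mathbf 1_E]\le(\mathbb E_O[|p|\mathbf 1_E])^{2/3}(\mathbb E_Op^4)^{1/3}$. Therefore
$$\mathbb E_O[|p|\mathbf 1_E]\ge(\delta/2)^{3/2}/\Lambda\ge\gamma/\delta.$$
Applying (1) to $p$ itself now gives
$$|\mathbb E_O[p\mathbf 1_E]-\alpha\mathbb E_Op|\le\delta\,\mathbb E_O[|p|\mathbf 1_E].$$
This inequality is homogeneous in $p$, and it is trivial on orbits that miss $E$. Integrating over the orbits,
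$$|\langle p,\mathbf 1_E-\Pi_A\mathbf 1_E\rangle|\le\delta\,\mathbb E[|p|\mathbf 1_E]\qquad\text{for all }p\in V_0^A\oplus\dots\oplus V_k^A.$$
By the Hahn–Banach theorem in $L^1(E)$, there is a function $u_y$ with $|u_y|\le\delta$ such that $\langle p,\mathbf 1_E-\Pi_A\mathbf 1_E\rangle=\langle p,u_y\mathbf 1_E\rangle$ for all these $p$. Since $\Pi_A\mathbf 1_E\in V_0^A$, the function $(1-u_y)\mathbf 1_{E_y}$ is orthogonal to $V_1^A,\dots,V_k^A$. It is nonnegative, and taking $p=1$ shows that its integral is $\mathcal D_n(E_y)$. Set
$$\rho=\frac{(1-u_1)\mathbf 1_{E_1}+(1-u_{-1})\mathbf 1_{E_{-1}}}{\mathcal D_n(E_1\cup E_{-1})}.$$
Then $\rho\le(1+\delta)/(1-3\delta)\le1+\eta$. ∎

Under this density the learner can do little better than predict the sign of $\psi$.

**Lemma 21.** $\epsilon\ge1-\mathbb E|\psi|-3\eta$.

*Proof.* Clip the output of the algorithm, so that its loss is $1-\mathbb E[yh(\mathbf x)]\in[0,2]$. Put $w_y=\rho\mathbf 1_{f=y}$. For $\pi\in G_A$, let $P_\pi$ be the distribution of $(\mathbf x,y)$ with density $w_y(\pi\mathbf x)$. Its marginal is an $\eta$-shift, and its labels are given by $f\circ\pi$. Let $P_0=\mathbb E_\pi P_\pi$, which has density $\Pi_Aw_y(\mathbf x)$.

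By Lemma 20, $w_y-\Pi_Aw_y$ lies in $\bigoplus_{j>k}V_j^A$, and its norm is at most $2$. So Lemma 18 gives, for every fixed query $q$,
$$\mathbb E_\pi\big(\mathbb E_{P_\pi}q-\mathbb E_{P_0}q\big)^2=O(n^{-k}).$$
Let the oracle for $P_\pi$ answer $\mathbb E_{P_0}q$ whenever this is a valid answer, and answer exactly otherwise.

Fix the random bits of the algorithm, and let $h_0$ be its output when every answer is $\mathbb E_{P_0}q$. This run makes at most $n^c$ queries, none of which depends on $\pi$. By Chebyshev's inequality and a union bound, the run on $P_\pi$ differs from it with probability $O(n^{3c-k})=O(1/n)$ over $\pi$. Hence the loss averaged over $\pi$ is at least
$$1-\mathbb E_{P_0}[yh_0(\mathbf x)]-O(1/n)\ge1-\mathbb E|\Pi_A(\rho f)|-O(1/n).$$
Finally, $\mathbb E|\Pi_A(\rho f)|\le\mathbb E|\psi|+\mathbb E|\rho-1|\le\mathbb E|\psi|+2\eta$. Averaging over the random bits finishes the proof. ∎

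It remains to show that a low-degree function reaches the same loss.

**Lemma 22.** There is $p\in\mathcal P_K$ with $L_{f(\mathcal D_n)}(p)\le1-\mathbb E|\psi|+3\eta$.

*Proof.* Let $\varphi=\operatorname{clip}(\psi/\eta)$. This function is $G_A$-invariant, and $\psi\varphi\ge|\psi|-\eta/4$ pointwise. So
$$L_{f(\mathcal D_n)}(\varphi)=1-\langle\psi,\varphi\rangle\le1-\mathbb E|\psi|+\eta/4.$$
Let $B$ be a uniform block of size $b=\lfloor\eta^4n/J\rfloor$ in the whole space. By Lemmas 17(1) and 19,
$$\mathbb E_B\|\psi-\Pi_B\psi\|^2=\sum_j(1-a_{n,b}(j))\|\psi_j\|^2\le Jb/n+\eta^4\le2\eta^4.$$
The function $\operatorname{clip}(\Pi_B\psi/\eta)$ is $G_B$-invariant, and $\Pi_B\varphi$ is the closest such function to $\varphi$. Since clipping is $1$-Lipschitz,
$$\sum_j(1-a_{n,b}(j))\|\varphi_j\|^2=\mathbb E_B\|\varphi-\Pi_B\varphi\|^2\le2\eta^2.$$
We have $bK/n\ge6$, so Lemma 17(2) gives $a_{n,b}(j)\le2e^{-3/2}<1/2$ for $j>K$. Thus $p=\sum_{j\le K}\varphi_j$ satisfies $\|\varphi-p\|\le2\eta$.

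On each orbit of $G_n$, the function $p$ is an orthogonal projection of a function bounded by one, so $p\in\mathcal P_K$. The claim follows because the hinge loss is $1$-Lipschitz. ∎

Lemmas 21 and 22 give $L_{f(\mathcal D_n)}(p)\le\epsilon+6\eta$. Lemma 16 replaces $p$ by a network at an additional cost of $\eta$. This proves Theorem 9. ∎

### C.3 Proof of Theorem 11

(1)⇒(3). We may decrease $\eta$ so that $\eta\le\min\{\epsilon,1/2\}$. Theorem 9 then gives loss at most $8\epsilon$ with a fixed hidden layer.

(3)⇒(2). Use as features the constant function and the hidden neurons, rescaled to $[-1,1]$.

(2)⇒(1). Under a $\frac12$-shift, the loss of the best kernel predictor is at most $\frac32\epsilon$. Suppose the kernel class has dimension $d$ and norm bound $B$. The loss is convex and $\sqrt d$-Lipschitz in $\mathbf w$, and each coordinate of a subgradient is a statistical query. Run $T$ steps of projected subgradient descent with tolerance $\tau$. The averaged iterate has excess loss $O(B\sqrt{d/T}+B\sqrt d\,\tau)$, which is at most $\epsilon/2$ for polynomial $T$ and $1/\tau$. ∎

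### C.4 Proof of Corollary 12

For $\pi\in G_n$, the map $W\mapsto W\pi^{-1}$ is an isometry of the parameter space. It preserves the laws of the initialization and of the noise. It carries a run on $(f\circ\pi)(\mathcal D')$ to a run on $f(\pi\mathcal D')$ with the same loss, and $\pi\mathcal D'$ is again an $\eta$-shift. So the guarantee holds for every target $f\circ\pi$.

We simulate the run by statistical queries, as in Abbe et al. (2021). Query each coordinate of $\Gamma/\kappa$ with tolerance $\tau=n^{-3c-1}$, and then add the Gaussian noise. This uses $PT\le n^{2c}$ queries, and each gradient is off by at most $\kappa\tau\sqrt P$ in norm.

By the chain rule, the KL divergence between the simulated and the true trajectories is at most $TP\kappa^2\tau^2/(2\nu^2)$. By Pinsker's inequality, their total variation distance is at most $1/(2n)$. The clipped output of the simulation therefore has expected loss at most $\epsilon+1/n\le\epsilon+\eta$, and Theorem 9 applies. ∎

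## D Proofs from Section 5

Split the coordinates of the cube into two sets. A *rectangle* is the product of a $0/1$ function of the first set and a $0/1$ function of the second.

**Lemma 23.** A two-layer network of size $S$ is an integral of rectangles against a signed measure of total variation $O(nS^3)$.

*Proof.* Write the input of a neuron as $a+b$, where $a$ depends on the first set of coordinates and $b$ on the second. Both are bounded by $B=(n+1)S$ in absolute value, and
$$\sigma(a+b)=\int_{-B}^B\mathbf 1_{a>t}\,\mathbf 1_{b>-t}\,dt.$$
Sum this identity over the neurons, with their output weights. ∎

We have $L_{f(\mathcal D)}(h)\ge1-\mathbb E_{\mathcal D}[fh]$. So if $f$ has correlation at most $\Delta$ in absolute value with every rectangle, then every network of size $S$ has loss at least $1-O(nS^3)\Delta$.

Let $\mathrm{IP}_t(\mathbf x)$ be $-1$ raised to the number of indices $i\le t$ with $x_i=x_{t+i}=1$. Take the first $t$ coordinates as the first set. By Lindsey's lemma, $\mathrm{IP}_t$ has correlation at most $2^{-t/2}$ in absolute value with every rectangle under $\mathcal D_n$.

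*Proof of Theorem 13.* The class is clearly symmetric, and it is SQ-learnable by Kearns (1998). Let $t=\lfloor n/2\rfloor$, and let $f$ indicate whether the largest $i\le t$ with $x_i=x_{t+i}=1$ exists and is odd. This is a $2$-decision list. Buhrman et al. (2007) proved that its discrepancy is $2^{-\Omega(n^{1/3})}$. That is, under some distribution its correlation with every rectangle is at most this value. Lemma 23 completes the proof. ∎

*Proof of Theorem 14.* The closure properties are immediate. Gaussian elimination on the monomials of degree at most two finds a consistent hypothesis from a class of size $2^{O(n^2)}$, so the class is PAC learnable. It contains $\mathrm{IP}_{\lfloor n/2\rfloor}$, on which every network of polynomial size has loss at least $1-o(1)$ by Lemma 23. ∎

*Proof of Theorem 15.* Let $t=\lfloor n^{1/4}\rfloor$, and let $|\mathbf x|$ be the number of positive coordinates. Define
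$$f(\mathbf x)=\begin{cases}x_i&\text{if }|\mathbf x|=\lfloor n/2\rfloor+i\text{ for some }1\le i\le2t,\\ \mathrm{IP}_t(\mathbf x)&\text{otherwise,}\end{cases}$$
and let $\mathcal F_n$ consist of all permutations of $f$.

For each $i\le2t$ and $j\le n$, query the probability that $|\mathbf x|=\lfloor n/2\rfloor+i$ and $y\ne x_j$. This probability is zero if coordinate $j$ plays the role of coordinate $i$ in the target, and it is $\Omega(n^{-1/2})$ otherwise. So these queries determine the target.

Let $E$ be the event in the second case of the definition. Then $\mathcal D_n(E)=1-O(n^{-1/4})$. The indicator $\mathbf 1_E$ is a sum of $t+1$ rectangles, one for each number of positive coordinates in the first set. A product of rectangles is a rectangle, so Lemma 23 gives
$$L_{f(\mathcal D_n)}(h)\ge\mathbb E[\mathbf 1_E(1-\mathrm{IP}_t\,h)]\ge1-O(n^{-1/4})-O(n^2S^3)\,2^{-t/2}.$$
This is $1-o(1)$ when $S$ is polynomial. ∎
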